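# A Lower Bound for Restarted Limited-Memory Conjugate Gradient Algorithms, Attained by the Three-Term WYL Algorithm

Claude

*Autonomous unpublished manuscript*

Wu, Li, and Yuan gave an $n$-step quadratic estimate for a restarted three-term Wei–Yao–Liu (WYL) conjugate gradient (CG) algorithm. We ask whether another formula, or more memory, can give a higher order. Let the restart period be $r\ge n\ge3$, let $0<\nu\le1$, and let the step lengths be exact or computed from short finite differences. For almost every positive definite matrix $A$, we construct a uniformly convex function whose Hessian is $\nu$-Hölder and equals $A$ at the minimizer. From one starting point, all algorithms of a large class generate the same iterates on it, with order exactly $1+\nu\lfloor r/n\rfloor$ per cycle. The class contains every fixed rule that reads at most $n-2$ previous steps and their gradients and reduces to linear CG on quadratics. The three-term WYL algorithm attains this order locally on every uniformly convex function with a $\nu$-Hölder Hessian. If the WYL scaling factor is raised to a power $\tau\in(0,1)$, the worst-case order is exactly $1+\nu(1-\tau^{\lfloor r/n\rfloor})/(1-\tau)$.

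## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is uniformly convex, with gradient $g$ and minimizer $x^*$. Writing $g_k=g(x_k)$, a classical CG algorithm takes the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
Choices of $\beta_k$ include the Fletcher–Reeves (FR), Polak–Ribière–Polyak (PRP), and WYL formulas [1–3]. Without restarts, convergence may be only linear [4, 5]. When the direction is reset to $-g_k$ every $r\ge n$ steps, $n$-step quadratic convergence is known for exact [6] and sufficiently accurate [7] line searches. Li and Tian [8] obtained it for the three-term PRP formula of [9], and Wu, Li, and Yuan [10, Theorem 11] for a three-term WYL formula with a finite-difference step.

These estimates give order two per cycle for every $r\ge n$, although periods such as $6n+1$ are used in practice [11]. They do not say whether another formula could do better. By using $n$ stored directions, Ritter [12] reached $(n+1)$-step cubic convergence under suitable assumptions. Recent examples limit the rates of BFGS [13, 14] and of unrestarted plane search [15]. We know of no published result on the best order available to restarted CG rules with limited memory.

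We say that the *order per cycle* is at least $p$ if $\|x_{(k+1)r}-x^*\|=O(\|x_{kr}-x^*\|^p)$. It is *exactly* $p$ if the ratio of the logarithms of these two errors tends to $p$. For $\nu$-Hölder Hessians and the step rules of Section 2, we prove the following.

(i) For $r\ge n\ge3$, one function and one trajectory hold a whole class of restarted algorithms to the order $1+\nu\lfloor r/n\rfloor$. The class includes the classical formulas and limited-memory BFGS with at most $n-2$ pairs. For $r\ge2n$, the bound fails for general rules with memory $n-1$.

(ii) The three-term WYL algorithm has local order at least $1+\nu\lfloor r/s\rfloor$, where $s\le n$ is the number of distinct eigenvalues of $\nabla^2f(x^*)$. Its worst-case order is therefore the best in the class.

(iii) For $r\ge n\ge3$, we find the exact worst-case order of a family of formulas lying strictly between PRP and WYL.

The lower bound develops the idea of a wrong initial direction [4, 5], also used in [15], and a monotonicity argument of Forsythe [16]. Prescribed gradients are realized by disjoint local corrections, as in [14]. The upper bound adapts tools from the analysis of the finite precision Lanczos process by Paige [17, 18], Greenbaum [19], and Chen [20].

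Section 2 defines the algorithms. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 lists what remains open.

## 2. Motivation and Algorithms

Put $\rho_k=\|g_k\|/\|g_{k-1}\|$. The WYL formula differs from PRP by the factor $\rho_k$ in the gradient difference. To measure its effect, fix $\tau\in[0,1]$ and set
$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad y_{k-1}=g_k-\rho_k^\tau g_{k-1},\tag{3}$$
where
$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.$$
The case $\tau=0$ is the formula of [8, 9], and $\tau=1$ is that of [10]. In all cases $g_k^Td_k=-\|g_k\|^2$.

We use two step rules, with a fixed constant $K$.

(i) An *accurate search* satisfies $|g_{k+1}^Td_k|\le K\|g_k\|^\nu|g_k^Td_k|$. The exact search is a special case.

(ii) The *finite-difference step* of [8, 10] is
$$\alpha_k=\frac{-\epsilon_k\,g_k^Td_k}{d_k^T\big(g(x_k+\epsilon_kd_k)-g_k\big)},\qquad 0<\epsilon_k\le K.\tag{4}$$

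**Algorithm 1.**

*Step 0:* Fix $x_0$, $\tau$, and an integer $r\ge1$. Set $k=0$.

*Step 1:* Terminate if $g_k=0$.

*Step 2:* If $r$ divides $k$, take $d_k=-g_k$. Otherwise use (3).

*Step 3:* Find $\alpha_k$ by rule (i) or (ii), set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Algorithm 7 of [10] also subjects (4) to an Armijo test with a constant below $1/2$. We shall see that this test is passed near $x^*$. Locally, that algorithm is therefore Algorithm 1 with $\tau=1$.

We next define the competing algorithms. Number the iterates of a cycle from zero and put
$$p_k=-\sum_{i=0}^k\frac{g_i}{\|g_i\|^2}.\tag{5}$$
The FR direction is $\|g_k\|^2p_k$.

**Definition 2.** A cycle is *$\ell$-orthogonal up to $k$* if
$$g_j^Td_{j-1}=0,\qquad g_j^Tg_i=0\qquad(0\le i<j\le k,\ j-i\le\ell).$$
An algorithm restarted every $r$ steps belongs to $\mathcal C_\ell$ if, for $0\le k<r$, the direction $d_k$ is a positive multiple of $p_k$ whenever the current cycle is $\ell$-orthogonal up to $k$.

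Nothing is required on other data, and $\mathcal C_\ell\subset\mathcal C_{\ell+1}$. By substitution, $\mathcal C_1$ contains Algorithm 1 and the FR, PRP, WYL, Hestenes–Stiefel, Dai–Yuan, and Hager–Zhang formulas. This remains true if one adds Powell's test [21], which restarts when $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$. The next lemma covers limited-memory BFGS with $\ell$ pairs and initial matrix $I$ [22].

**Lemma 3.** *Let $1\le\ell\le n-2$ and $\Delta_j=x_{j+1}-x_j$. Suppose that $d_k$ is a fixed function of $g_i,\dots,g_k,\Delta_i,\dots,\Delta_{k-1}$, where $i=\max\{0,k-\ell\}$. Suppose also that, with exact searches on any strictly convex quadratic on $\mathbb R^n$, the directions in a cycle are positive multiples of those of linear CG. Then the algorithm belongs to $\mathcal C_\ell$.*

*Proof.* Let the cycle be $\ell$-orthogonal up to $k$. By induction, $\Delta_j$ is a positive multiple of $p_j$ for $j<k$. If $i>0$, then (5) shows that $p_{i-1}$ is orthogonal to $g_i,\dots,g_k$. In that case, place the gradient $-p_{i-1}/\|p_{i-1}\|^2$ and the step $p_{i-1}$ in front of the stored data.

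After renumbering, we have mutually orthogonal gradients $\hat g_j$ and steps $\hat\Delta_j=a_j\hat p_j$, where $a_j>0$ and $\hat p_j$ is formed as in (5). With $\hat y_j=\hat g_{j+1}-\hat g_j$, we get $\hat\Delta_j^T\hat y_l=a_j\delta_{jl}$. Let $P$ be the orthogonal projector onto the complement of the span of the steps. Then
$$B=P+\sum_j\hat y_j\hat y_j^T/a_j$$
is positive definite, and $B\hat\Delta_j=\hat y_j$. Linear CG with Hessian $B$ and first gradient $\hat g_0$ thus produces the stored data. Its next direction is a positive multiple of $p_k$. □

## 3. Convergence of Algorithm 1

We make two assumptions. For $\nu=1$ they are those of [10, Theorem 11].

**Assumption i.** $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq MI$ for all $x$, with $\mu>0$.

**Assumption ii.** $\nabla^2f$ is Hölder continuous with exponent $\nu\in(0,1]$ near $x^*$.

Let $A=\nabla^2f(x^*)$ have the distinct eigenvalues $\lambda_1,\dots,\lambda_s$. We first treat a perturbed Lanczos recurrence. The commutator identity in the proof is Paige's [17], and the dilation is that of Chen [20], which iterates [18]. Here we must allow errors that grow with the index.

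**Lemma 4.** *Let unit vectors $u_0,\dots,u_N$ satisfy*
$$Au_k=b_ku_{k-1}+a_ku_k+b_{k+1}u_{k+1}+e_k\qquad(0\le k<N),\tag{6}$$
*with $b_0=0$ and $a_k,b_k=O(1)$. Suppose that positive numbers $\eta_0,\dots,\eta_{N-1}$ satisfy*
$$\|e_k\|+|b_{k+1}u_k^Tu_{k+1}|=O(\eta_k),\qquad \eta_{k-1}=O(\eta_k),\qquad b_k\eta_k=O(\eta_{k-1}).\tag{7}$$
*Then $b_{k+1}\cdots b_{k+s}=O(\eta_k)$ for $k+s\le N$. The constant depends only on $A$, $N$, and the constants in the hypotheses.*

*Proof.* Let $V=[u_0,\dots,u_N]$, and let $V'$ consist of its first $N$ columns. Write (6) as $AV'=VT+E$. Let $U$ be the strictly upper triangular part of $V^TV$, and let $U'$ be its leading $N\times N$ block.

Call a matrix *negligible* if its column $k$ is $O(\eta_k)$ for every $k$. This property is preserved by bounded left factors and, by (7), by bounded upper triangular right factors.

Put $\pi_k=b_ku_{k-1}^Tu_k$, with $\pi_0=0$. Comparing $u_j^TAu_k$ with $u_k^TAu_j$ gives
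$$(UT-TU')_{jk}=\begin{cases}u_k^Te_j-u_j^Te_k,&j<k,\\ \pi_{k+1}-\pi_k,&j=k,\\ 0,&j>k.\end{cases}$$
This matrix is negligible. By induction on the degree, so is $\varphi(U)T-T\varphi(U')$ for each fixed polynomial $\varphi$. Hence
$$AV'\varphi(U')-V\varphi(U)T\quad\text{is negligible}.\tag{8}$$
Note that $V'\varphi(U')$ consists of the first $N$ columns of $V\varphi(U)$.

Since $U$ is nilpotent, $Y=(I+U)^{-1}$ and $Z=UY$ are fixed polynomials in $U$, and $Z^{N+1}=0$. From $V^TV=(I+U)^T(I+U)-U^TU$ we get $(VY)^TVY=I-Z^TZ$. Stacking $VY,VYZ,\dots,VYZ^N$ therefore gives a matrix with orthonormal columns $\hat u_0,\dots,\hat u_N$. By (8), these satisfy (6) for $\hat A=\operatorname{diag}(A,\dots,A)$, with errors $O(\eta_k)$.

We claim that, for $0\le j\le s$,
$$\prod_{l=1}^j(\hat A-\lambda_lI)\,\hat u_k=\sum_{i\le k+j}\xi_i\hat u_i+O(\eta_k),$$
where $\xi_{k+j}=b_{k+1}\cdots b_{k+j}$ and $\xi_i\eta_i=O(\eta_k)$ for $i<N$. This is clear for $j=0$. Another factor $\hat A-\lambda I$ adds the error $\sum_i\xi_iO(\eta_i)=O(\eta_k)$. It produces the coefficients $b_i\xi_{i-1}+(a_i-\lambda)\xi_i+b_{i+1}\xi_{i+1}$, which obey the required bound by (7).

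For $j=s$ the left side vanishes. Taking the inner product with $\hat u_{k+s}$ proves the lemma. □

Now consider one cycle of Algorithm 1, numbered from zero, for as long as its gradients are nonzero. Define
$$u_k=\frac{g_k}{\|g_k\|},\qquad z_k=-\frac{d_k}{\|g_k\|},\qquad c_k=u_k^Tu_{k-1},\qquad \omega_k=\rho_kc_k.$$

**Lemma 5.** *Let Assumptions i and ii hold, and let $\delta=\|g_0\|$ be sufficiently small. Then $\|z_k\|$, $\alpha_k$, $1/\alpha_k$, and $\rho_{k+1}$ are $O(1)$ in the cycle, and the hypotheses of Lemma 4 hold with*
$$b_k=-\rho_k/\alpha_{k-1},\qquad \eta_k=\delta^\nu(\delta/\|g_k\|)^{1-\tau}.$$
*The constants depend only on $f,r,K,\nu,\tau$.*

*Proof.* We have $u_k^Tz_k=1$ and $\theta_k=-\rho_ku_k^Tz_{k-1}$. Formula (3) becomes
$$z_k=u_k+\sigma_kz_{k-1}+\zeta_k,\qquad \sigma_k=\rho_k-\rho_k^\tau c_k,\qquad \zeta_k=\theta_k(u_k-\rho_k^{\tau-1}u_{k-1}).\tag{9}$$
Let $A_k$ be the mean Hessian on $[x_k,x_{k+1}]$, and put $h_k=(A_k-A)z_k$. Then
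$$\rho_{k+1}u_{k+1}=u_k-\alpha_k(Az_k+h_k),\qquad \theta_{k+1}=\alpha_kz_k^TA_kz_k-1.\tag{10}$$

Rule (i) says that $|\theta_{k+1}|\le K\|g_k\|^\nu$. Rule (ii) says that $1/\alpha_k=z_k^T\tilde A_kz_k$, where $\tilde A_k$ is the mean Hessian on $[x_k,x_k+\epsilon_kd_k]$. While $g_k$ is small, both rules give $1/(2M)\le\alpha_k\|z_k\|^2\le2/\mu$. Since $\|z_k\|\ge1$,
$$\rho_{k+1}\le1+2M/\mu,\qquad \|z_{k+1}\|\le1+2(\rho_{k+1}+\rho_{k+1}^\tau)\|z_k\|.$$
Induction over the $r$ steps proves the first assertion. All points involved lie within $O(\delta)$ of $x^*$, so $h_k$ and $\theta_{k+1}$ are $O(\delta^\nu)$. It also follows that $f(x_{k+1})-f(x_k)=(\frac12+O(\delta^\nu))\alpha_kg_k^Td_k$, which justifies our remark on the Armijo test.

The relation $\eta_k=\rho_k^{\tau-1}\eta_{k-1}$ gives the last two conditions in (7). Together with $\sigma_k=O(\rho_k^\tau)$, it shows that $\delta^\nu$, $\zeta_k$, and $\sigma_k\theta_k/\rho_k$ are $O(\eta_k)$.

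For $k\ge1$, substitute $u_k=z_k-\sigma_kz_{k-1}-\zeta_k$ in $\omega_{k+1}$ and use (10). This gives
$$\omega_{k+1}=-\theta_{k+1}-\rho_{k+1}u_{k+1}^T\zeta_k+\frac{\sigma_k\theta_k}{\rho_k}+\alpha_k\sigma_k\big(z_k^TAz_{k-1}+h_k^Tz_{k-1}\big),$$
where
$$z_k^TAz_{k-1}=\frac{c_k+\sigma_k-\rho_k+\zeta_k^Tu_{k-1}}{\alpha_{k-1}}-h_{k-1}^Tz_k.\tag{11}$$
Consequently,
$$\omega_{k+1}=\frac{\alpha_k}{\alpha_{k-1}}\sigma_k(c_k+\sigma_k-\rho_k)+O(\eta_k).\tag{12}$$
As $c_k+\sigma_k-\rho_k=(1-\rho_k^\tau)c_k$, the first term is $O(\rho_k^{\tau-1}|\omega_k|)$. Starting from $\omega_1=-\theta_1$, induction gives $\omega_{k+1}=O(\eta_k)$.

Finally, apply $A$ to $u_k=z_k-\sigma_kz_{k-1}-\zeta_k$ and use (10). We obtain (6) with $a_0=1/\alpha_0$, $e_0=-h_0$, and, for $k\ge1$,
$$a_k=\frac1{\alpha_k}+\frac{\sigma_k\rho_k}{\alpha_{k-1}},\qquad e_k=\frac{\rho_k^{\tau-1}\omega_k}{\alpha_{k-1}}u_{k-1}-h_k+\sigma_kh_{k-1}-A\zeta_k=O(\eta_k).\qquad\square$$

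Write $S_\tau(0)=0$ and $S_\tau(i)=1+\tau+\dots+\tau^{i-1}$, so that $S_1(i)=i$. If the algorithm terminates, all later iterates are taken to be $x^*$.

**Theorem 6.** *Under Assumptions i and ii, there is a constant $C$ such that Algorithm 1 satisfies*
$$\|x_{kr+j}-x^*\|\le C\|x_{kr}-x^*\|^{1+\nu S_\tau(\lfloor j/s\rfloor)}\qquad(0\le j\le r)\tag{13}$$
*whenever $x_{kr}$ is sufficiently close to $x^*$. In particular, the three-term WYL algorithm has local order at least $1+\nu\lfloor r/s\rfloor$ per cycle.*

*Proof.* Number the cycle from zero. Lemmas 4 and 5 give
$$\|g_{j+s}\|\le C\|g_0\|^{1+\nu-\tau}\|g_j\|^\tau\qquad(j+s\le r).$$
Since $S_\tau(i+1)=1+\tau S_\tau(i)$, induction gives $\|g_{is}\|=O(\|g_0\|^{1+\nu S_\tau(i)})$. The other indices are covered by $\rho_j=O(1)$. Assumption i converts gradient norms into errors. □

## 4. Lower Bounds for the Restarted Algorithms

Throughout the construction, $r\ge n\ge3$ and $r=mn+t$ with $0\le t<n$. The matrix $A$ has eigenvalues $0<\lambda_1<\dots<\lambda_n$, and $[u]_i$ denotes the $i$th coordinate of $u$ in an orthonormal eigenbasis.

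We shall tilt the gradient of $\frac12x^TAx$ once in each cycle, at the restart point. The tilt prevents termination, but it leaves any $n-1$ consecutive gradients of the cycle orthogonal. No algorithm in $\mathcal C_{n-2}$ can then react to it.

### 4.1. One Cycle

Given $x\ne0$, $u=Ax/\|Ax\|$, and $q\perp u$ with $\|q\|\le1$, define the *model run* by $u_0=u$, $z_0=u+q$, and
$$\alpha_k=\frac1{z_k^TAz_k},\qquad \rho_{k+1}u_{k+1}=u_k-\alpha_kAz_k,\qquad z_k=u_k+\sigma_kz_{k-1}.\tag{14}$$
Here $\|u_k\|=1$, $\sigma_1=\rho_1$, and $\sigma_k$ is as in (9) for $k\ge2$. This run performs exact searches on $\frac12x^TAx$ from $x$ along the directions $-z_k$. In this subsection, $g_k$ denotes its gradients.

The $O(1)$ bounds of Lemma 5 hold for the first $r$ steps by the same proof. Identities (11) and (12) hold with $h_k=\zeta_k=0$ and no remainder. Moreover,
$$\omega_1=-\rho_1u_1^Tq=\alpha_0z_0^TAq.\tag{15}$$

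**Lemma 7.** *Suppose that $q$ is orthogonal to $u_0,\dots,u_{n-2}$. Up to termination, the model run satisfies $\sigma_k=\rho_k$ and*
$$g_k^Tg_i=0\quad(0<k-i\le n-2),\qquad g_k^Tz_i=0\quad(0<k-i\le n-1),$$
$$\frac{g_{k+n-1}^Tg_k}{\|g_k\|^2}=-\frac{\alpha_k\cdots\alpha_{k+n-2}}{\alpha_0\cdots\alpha_{n-2}}\cdot\frac{g_{n-1}^Tq}{\|g_0\|}.\tag{16}$$

*Proof.* By (15) and (12), all $c_k$ vanish, so $\sigma_k=\rho_k$. Put $\bar p_{-1}=-q/\|g_0\|$ and $\bar p_k=-z_k/\|g_k\|$. Then
$$\bar p_k=\bar p_{k-1}-g_k/\|g_k\|^2,\qquad g_{k+1}-g_k=\alpha_k\|g_k\|^2A\bar p_k.\tag{17}$$
Let $H_j$ be the statement that $g_k^T\bar p_i=0$ whenever $i\ge-1$ and $0<k-i\le j$. The exact searches and $q\perp u$ give $H_1$.

Assume $H_j$. By (17), $g_k^Tg_i=0$ for $0<k-i<j$, and
$$J_k:=g_{k+j}^T\bar p_{k-1}=g_{k+j}^Tg_k/\|g_k\|^2.$$
We also have $\bar p_{k+j}^Tg_{k+1}=-1$ and $\bar p_{k+j}^Tg_k=-1-g_{k+j}^Tg_k/\|g_{k+j}\|^2$. The symmetry of $A$ now gives
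$$J_{k+1}=(g_{k+j+1}-g_{k+j})^T\bar p_k=\frac{\alpha_{k+j}\|g_{k+j}\|^2}{\alpha_k\|g_k\|^2}\,\bar p_{k+j}^T(g_{k+1}-g_k)=\frac{\alpha_{k+j}}{\alpha_k}J_k.$$
For $j\le n-2$ the hypothesis gives $J_0=0$, and $H_{j+1}$ follows. Thus $H_{n-1}$ holds, and the recurrence with $j=n-1$ is (16). □

The restart directions may approach an invariant subspace of $A$, so we track how our estimates deteriorate. Let $\Lambda\ge2$ and $\min_i|[u]_i|\ge1/\Lambda$. Write $X\lesssim Y$ if $X\le\Lambda^CY$, with $C$ depending only on $A,r,\tau$. Write $X\approx Y$ if $X\lesssim Y\lesssim X$. A quantity is *small* if it is at most $\Lambda^{-C}$ for a sufficiently large such $C$.

For $q=0$, the model run is linear CG. Denote its orthonormal vectors $u_0,\dots,u_{n-1}$ by $v_0(u),\dots,v_{n-1}(u)$. For $j<n$ we have $g_j=P_j(A)g_0$, where $P_j(0)=1$ and $\deg P_j<n$. Lagrange interpolation bounds $\max_i|P_j(\lambda_i)|$ below by a positive constant. Hence $\rho_1,\dots,\rho_{n-1}\approx1$.

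The quantities $u_j,z_j,\rho_j$ with $j<n$, and the vector
$$w(u,q)=\rho_nu_n=u_{n-1}-\alpha_{n-1}Az_{n-1},$$
arise from $(u,q)$ by a bounded number of arithmetic operations and real powers. At $q=0$, every denominator and every base of a noninteger power is $\approx1$. Induction over the operations gives the following fact.

**(D)** On a ball of radius $\Lambda^{-C}$ about $(u,0)$, these quantities are smooth, and their first and second derivatives have norm $\lesssim1$.

This is also true if $\sigma_1$ is defined by (9). In both cases $w(u,0)=0$, by finite termination.

The next lemma chooses the tilt. It also moves the restart point along the incoming direction $d$, so that the preceding search will remain exact.

**Lemma 8.** *Let $\tilde u=A\tilde x/\|A\tilde x\|$ satisfy $\min_i|[\tilde u]_i|\ge1/\Lambda$. Let $d\perp\tilde u$ be a unit vector, let $0<\kappa\le1$, and let $\varsigma>0$ be small. There are $x\in\tilde x+\mathbb Rd$ and $q\perp u=Ax/\|Ax\|$ such that*
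$$\|x-\tilde x\|\le C\varsigma\|\tilde x\|,\qquad (u+q)^Td=0,$$
*and such that whichever of the following we prescribe holds:*

*(a) $q\perp u_0,\dots,u_{n-2}$ and $\|q/\varsigma-v_{n-1}(u)\|\lesssim\varsigma$;*

*(b) $q=\varsigma\big(v_{n-1}(u)+\kappa v_1(u)\big)$.*

*Proof.* Along $x=\tilde x+a\|\tilde x\|d$, the function $u^Td$ vanishes at $a=0$. Its derivative is bounded below by a positive constant on a fixed interval about zero. For $\|y\|\le2$, the equation $(u+\varsigma y)^Td=0$ therefore has a solution $a=O(\varsigma)$ that is continuous in $y$. Use this $x$ and put $q=\varsigma(y-(y^Tu)u)$.

For (a), let $G(y)$ be the normalized projection of $v_{n-1}(\tilde u)$ onto the orthogonal complement of $u_0,\dots,u_{n-2}$. By (D), $G$ is continuous and $\|G(y)-v_{n-1}(u)\|\lesssim\varsigma$. For (b), let $G(y)=v_{n-1}(u)+\kappa v_1(u)$.

In either case Brouwer's theorem gives $y=G(y)$ in the ball $\|y\|\le2$. Then $y\perp u$, so $q=\varsigma y$, and all the assertions follow. □

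**Lemma 9.** *Let $\min_i|[u]_i|\ge1/\Lambda$ and $0\ne q\perp u$. Suppose that*
$$\|q\|+\operatorname{dist}\big(q/\|q\|,\pm v_{n-1}(u)\big)\le\xi,$$
*with $\xi$ small. For either definition of $\sigma_1$, we have $\rho_1,\dots,\rho_{n-1}\approx1$, $\rho_n\approx\|q\|$, and*
$$\operatorname{dist}\Big(u_n,\pm\frac{Au}{\|Au\|}\Big)+\operatorname{dist}\Big(\frac{z_{n-1}}{\|z_{n-1}\|},\pm v_{n-1}(u_n)\Big)\lesssim\xi.\tag{18}$$

*Proof.* Let $L$ be the derivative of $w$ with respect to $q$ at $(u,0)$. Apply Lemma 8(a) with $\tilde u=u$ and any admissible $d$, and let $\varsigma\to0$. In these auxiliary runs $c_1=0$, so the two definitions of $\sigma_1$ agree. Also $w/\varsigma\to Lv_{n-1}(u)$.

By Lemma 7, $w$ is orthogonal to $z_1,\dots,z_{n-1}$. In the limit these are independent and $A$-conjugate to $u$. Hence $Lv_{n-1}(u)$ is a multiple of $Au$. Formula (16) with $k=1$ gives $\|w\|\gtrsim\varsigma$, so $\|Lv_{n-1}(u)\|\approx1$.

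For the given $q$, (D) now yields
$$\operatorname{dist}\big(w(u,q),\pm\|q\|Lv_{n-1}(u)\big)\lesssim\xi\|q\|.$$
This proves the assertions about $\rho_n$ and $u_n$. At $q=0$, conjugacy makes $z_{n-1}$ orthogonal to $Au,\dots,A^{n-1}u$, and hence parallel to $v_{n-1}(Au/\|Au\|)$. The remaining assertions follow from (D). □

To describe a whole cycle, define on the unit sphere
$$\Phi(u)=\min\{\|R(A)A^mu\|:\ R\text{ monic of degree }t\}.$$
Where $\Phi(u)>0$, the minimizer $R_u$ is unique and continuous in $u$. There we put
$$F(u)=R_u(A)A^mu/\Phi(u).$$
If $u$ has no zero coordinate, then $F(u)=\pm v_t(A^mu/\|A^mu\|)$.

**Lemma 10.** *Use Lemma 8(a) with $\tau=1$, or Lemma 8(b) with $0<\tau<1$ and $\lambda_n<3\lambda_1$. There are constants $K_1,K_2,C_1$, depending only on $A,r,\tau$, such that, for $\kappa=\Lambda^{-K_1}$ and $\varsigma\le\Lambda^{-K_2}$, the model run satisfies*
$$\Lambda^{-C_1}\le\frac{\|g_j\|}{\|g_0\|\,\varsigma^{S_\tau(\lfloor j/n\rfloor)}}\le\Lambda^{C_1}\quad(0\le j\le r),\qquad \operatorname{dist}(u_r,\pm F(\tilde u))\le\Lambda^{-2}.\tag{19}$$

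*Proof.* We choose $K_1$ large first, and then $K_2$. Split the run into $m$ blocks of $n$ steps, followed by $t$ further steps. Block $i$ starts from $(u_{in},q_i)$, where $q_0=q$ and $q_i=\sigma_{in}z_{in-1}$ for $i\ge1$. In particular, $\|q_i\|\lesssim\rho_{in}^\tau$.

Each multiplication by $A$ changes ratios of coordinates by a bounded factor. As long as the $q_i$ are nonzero, we can therefore apply Lemma 9 repeatedly, with $\Lambda$ replaced by a fixed power of itself and $\xi\lesssim\kappa$. We obtain
$$\rho_{(i+1)n}\approx\|q_i\|\lesssim\varsigma^{\tau^i},\qquad \rho_j\approx1\quad(n\nmid j).\tag{20}$$
Using (D) for the last $t$ steps, we get $\operatorname{dist}(u_r,\pm F(\tilde u))\lesssim\kappa$. The implied exponents do not depend on $K_1$ or $K_2$, so this distance is at most $\Lambda^{-2}$ for large $K_1$. It remains to bound $\|q_i\|$ from below.

In case (a), Lemma 7 gives $\sigma_{in}=\rho_{in}$. Hence $\|q_i\|\approx\varsigma$ for every $i$, and (19) follows.

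In case (b), note first that linear CG satisfies
$$\rho_{j+1}=\alpha_j|v_{j+1}^TAv_j|\le\frac{\lambda_n-\lambda_1}{2\lambda_1}<1.$$
By (D) and (20), all factors $1-\rho_j^\tau$ in the model run are bounded away from zero. We claim that
$$|\omega_{in+1}|\approx\kappa\|q_i\|\qquad(0\le i<m).\tag{21}$$
For $i=0$ this follows from (15), since $u^TAv_{n-1}=0$, $|u^TAv_1|\approx1$, and $\varsigma/\kappa$ is small.

Assume (21) for $i$, and put $l=(i+1)n$. For $in<j<l$, (D) gives $|c_j|\lesssim\|q_i\|$, and so $\sigma_j\approx\rho_j\approx1$. By (12), $|\omega_l|\approx\kappa\|q_i\|$. Then (20) gives $|c_l|\approx\kappa$. For large $K_2$, the quotient $\rho_l^{1-\tau}/\kappa$ is small. Therefore
$$\|q_{i+1}\|\approx|\rho_l-\rho_l^\tau c_l|\approx\kappa\|q_i\|^\tau.$$
Another use of (12) gives $|\omega_{l+1}|\approx|\sigma_lc_l|\approx\kappa\|q_{i+1}\|$, which completes the induction. Thus $\|q_i\|\gtrsim\kappa^i\varsigma^{\tau^i}$, and multiplying the ratios in (20) proves (19). □

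### 4.2. The Infinite Trajectory

Let $R_*$ be the monic polynomial of degree $t$ that minimizes $\max_i|\lambda_i^mR(\lambda_i)|$, and let $\Gamma>0$ be the minimum. By Chebyshev's alternation theorem, $R_*$ is unique, and $\lambda^mR_*(\lambda)$ takes the values $\pm\Gamma$ alternately at some $t+1$ eigenvalues.

Call $A$ *$r$-regular* if its eigenvalues are distinct and none is a zero of $R_*$. The second condition is automatic for $t=0$ and $t=n-1$. In general, $R_*$ is determined by $t+1$ eigenvalues, and failure requires another eigenvalue to be one of its zeros. Hence almost every positive definite matrix is $r$-regular.

**Lemma 11.** *The function $\Phi$ is Lipschitz, and $\Phi(F(u))\ge\Phi(u)$ whenever $\Phi(u)>0$. Moreover, $\max\Phi=\Gamma$. If $A$ is $r$-regular, there are $\eta\in(0,\Gamma/2)$ and $B\ge2$ such that*
$$\Phi(u)\ge\Gamma-2\eta\quad\Longrightarrow\quad|[F(u)]_i|\ge2|[u]_i|/B\quad(1\le i\le n).$$

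*Proof.* The minimum defining $\Phi$ can be restricted to polynomials with all zeros in $[\lambda_1,\lambda_n]$. This gives the Lipschitz property.

The monotonicity is a weighted form of Forsythe's argument [16]. Put $u'=F(u)$. The polynomial $R_{u'}-R_u$ has degree less than $t$, so the normal equations for $R_u$ give
$$\Phi(u')\ge u^TR_{u'}(A)A^mu'=\frac{(R_{u'}(A)A^mu)^TR_u(A)A^mu}{\Phi(u)}=\Phi(u).$$

For every $u$, we have $\Phi(u)\le\|R_*(A)A^mu\|\le\Gamma$. Take $u$ supported on the $t+1$ alternation points, with $\lambda_i^{2m}[u]_i^2$ proportional to
$$\Big|R_*(\lambda_i)\prod_{j\ne i}(\lambda_i-\lambda_j)\Big|^{-1},$$
the product being over those points. A divided difference of order $t$ annihilates polynomials of lower degree. Thus $R_*$ satisfies the normal equations, and $\Phi(u)=\Gamma$.

At every maximizer of $\Phi$, uniqueness forces $R_u=R_*$. By regularity, continuity, and compactness, all $|R_u(\lambda_i)|$ are bounded away from zero on $\{\Phi\ge\Gamma-2\eta\}$ when $\eta$ is sufficiently close to zero. □

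We can now state the two lower bounds. In both, each step may be exact or given by (4) with $\epsilon_k\|d_k\|\le\bar\epsilon\|g_k\|$, where $\bar\epsilon>0$ is a constant supplied by the proof.

**Theorem 12.** *Let $r\ge n\ge3$, let $0<\nu\le1$, and let $A$ be positive definite and $r$-regular. There are a function $f$ satisfying Assumptions i and ii, with $x^*=0$ and $\nabla^2f(0)=A$, and a sequence of nonzero points $x_k\to0$ with the following properties. Every algorithm in $\mathcal C_{n-2}$ with restart period $r$ generates this sequence from $x_0$. For some $C$, all $k$, and $0\le j\le r$,*
$$L_k^{-C}\le\frac{\|x_{kr+j}\|}{\|x_{kr}\|^{1+\nu\lfloor j/n\rfloor}}\le L_k^{C},\qquad L_k=\log\frac1{\|x_{kr}\|}.\tag{22}$$
*In particular, the order per cycle is exactly $1+\nu\lfloor r/n\rfloor$.*

**Theorem 13.** *Let $r,n,\nu,A$ be as in Theorem 12, with $\lambda_n<3\lambda_1$, and let $0<\tau<1$. There are a function $f$ of the same kind and a starting point for which Algorithm 1 satisfies (22) with the exponent $1+\nu S_\tau(\lfloor j/n\rfloor)$.*

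*Proof of Theorems 12 and 13.* For Theorem 12, use case (a) of Lemma 10 and $\tau=1$. For Theorem 13, use case (b).

*The points.* Increase $K_2$ so that $K_2\ge4C_1+4$. Choose a unit vector $\tilde u^0$ with no zero coordinate and $\Phi(\tilde u^0)\ge\Gamma-\eta$. Put $\Lambda_k=\Lambda_0B^k$, where $\Lambda_0$ is large enough that
$$\Lambda_0\ge B,\qquad \min_i|[\tilde u^0]_i|\ge\Lambda_0^{-1},\qquad \operatorname{Lip}(\Phi)\sum_k\Lambda_k^{-2}\le\eta.$$
Let $\tilde x^0$ be a very short positive multiple of $A^{-1}\tilde u^0$, and let $d^0\perp\tilde u^0$ be a unit vector.

Given $(\tilde x^k,d^k)$, apply Lemmas 8 and 10 with $\Lambda=\Lambda_k$ and $\varsigma=\varsigma_k=\|\tilde x^k\|^\nu$. Call the shifted point $x_{kr}$. Call the next $r$ points of the model run $x_{kr+1},\dots,x_{kr+r-1},\tilde x^{k+1}$. Let $d^{k+1}$ be its last unit search direction and $\tilde u^{k+1}$ its last normalized gradient.

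We check by induction that the lemmas continue to apply. By (19) and Lemma 11, the total loss in $\Phi$ is at most $\eta$, and
$$\min_i|[\tilde u^{k+1}]_i|\ge\frac2{B\Lambda_k}-\frac1{\Lambda_k^2}\ge\frac1{\Lambda_{k+1}}.$$
For large $\Lambda_0$, (19) also gives
$$\|\tilde x^{k+1}\|\le\Lambda_k^{C_1+1}\varsigma_k\|\tilde x^k\|\le\|\tilde x^k\|^{1+\nu/2}.$$
If $\tilde x^0$ is short enough, this preserves $\varsigma_k\le\Lambda_k^{-K_2}$. It also makes $L_k$ grow at least geometrically, so $\Lambda_k\le L_k^C$. The shifts have relative size $O(\varsigma_k)$. Hence (19) proves the asserted estimates for the sequence.

*The gradients.* At a restart point $x=x_{kr}$, prescribe the orthogonal projection of $Ax$ onto the line spanned by $z_0=u+q$:
$$g_{kr}=\|Ax\|\,z_0/\|z_0\|^2.\tag{23}$$
At every other point prescribe $g_i=Ax_i$. Let $\hat d_i$ be the unit vector along $x_{i+1}-x_i$, and put $\hat e_i=g_i-Ax_i$. Then
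$$\hat e_i^T\hat d_i=0,\qquad g_{i+1}^T\hat d_i=0,\qquad \|\hat e_i\|\le C\|x_i\|^{1+\nu}.$$
When $i+1$ is a restart index, the second identity is supplied by Lemma 8.

Define $\hat c_i$ by
$$\hat d_i^TA\hat d_i+\hat c_i=-g_i^T\hat d_i/\|x_{i+1}-x_i\|.\tag{24}$$
It vanishes unless $i+1=kr$ for some $k$. In that case the shift changes the step length by a relative amount $O(\varsigma_k)$. Hence $|\hat c_i|\le C\|x_i\|^\nu$.

*The function.* A model step from $x_i$ reduces $x^TAx$ by $\alpha\|Ax_i\|^2$, where the model step size $\alpha$ is bounded below in terms of $A$ and $r$. Allowing for the shifts, $x_i^TAx_i$ decreases by a fixed factor at every step. The balls with centers $x_i$ and radii $\varrho\|x_i\|$ are therefore disjoint for some $\varrho\in(0,1)$.

Let $\chi$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Set
$$f(x)=\tfrac12x^TAx+\sum_i\psi_i(x),$$
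$$\psi_i(x)=\Big[\hat e_i^T(x-x_i)+\tfrac12\hat c_i\big(\hat d_i^T(x-x_i)\big)^2\Big]\,\chi\Big(\frac{x-x_i}{\varrho\|x_i\|}\Big).$$
The derivatives of $\psi_i$ of order $l\le3$ are $O(\|x_i\|^{2+\nu-l})$. Thus the series converges in $C^2$, and the Hessians $\nabla^2\psi_i$ have a common $\nu$-Hölder constant. As their supports are disjoint, $\nabla^2f$ is $\nu$-Hölder. Also $\|\nabla^2f-A\|\le C\|x_0\|^\nu$, which gives Assumption i when $x_0$ is short enough. Finally, $\nabla f(0)=0$, $\nabla^2f(0)=A$, and $\nabla f(x_i)=g_i$.

*The step lengths.* Since $g_{i+1}^T\hat d_i=0$, the exact search from $x_i$ along $\hat d_i$ returns $x_{i+1}$. Within distance $\varrho\|x_i\|/2$ of $x_i$, the second derivative along this line is the constant (24). So (4) returns the same point if $\bar\epsilon$ is sufficiently close to zero.

*The directions.* Number a cycle from zero. By (23), the first sum in (5) is $p_0=-z_0/\|Ax_0\|$. This equals the model vector $\bar p_0$.

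In case (a), (17) then gives $p_j=\bar p_j$ for all $j<r$. The prescribed first gradient is parallel to $z_0$, so Lemma 7 shows that the prescribed cycle is $(n-2)$-orthogonal up to $r-1$. By induction, every algorithm in $\mathcal C_{n-2}$ follows it.

In case (b), the prescribed gradients satisfy $g_1^Tg_0=0$. Formula (3) gives $d_1=-g_1+\|g_1\|^2p_0$, which is the model direction with $\sigma_1=\rho_1$. For $2\le j<r$, the gradients entering (3) are those of the model run, and $\theta_j=0$. Thus Algorithm 1 follows (14). □

Theorems 6 and 12 show that, for $r\ge n\ge3$, the three-term WYL algorithm has the best worst-case order in $\mathcal C_{n-2}$. Per iteration, this order is
$$(1+\nu\lfloor r/n\rfloor)^{1/r}\le(1+\nu)^{1/n},$$
with equality only for $r=n$. Theorems 6 and 13 give the exact worst-case order for $0<\tau<1$.

**Remark 14 (the memory bound is sharp).** Consider a rule that stores $n-1$ steps and uses exact searches. Let it take the WYL direction, except that it takes $-g_k$ when its memory is full and contains no steepest descent step. The exception never occurs on a quadratic.

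A WYL step is never a steepest descent step here. Indeed, $u_k^Tz_{k-1}=0$ and $u_{k-1}^Tz_{k-1}=1$ exclude $c_k=1$. The rule therefore restarts itself every $n$ steps within each cycle. By Theorem 6, its order per cycle is at least $(1+\nu)^{\lfloor r/n\rfloor}$, which exceeds $1+\nu\lfloor r/n\rfloor$ when $r\ge2n$.

**Remark 15 (short periods).** Let $r<n$ and $f=\frac12x^TAx$. Every algorithm in the class, with exact or finite-difference steps, is then restarted linear CG. The monotonicity in Lemma 11 applies with $m=0$ and $t=r$. If $u=g_0/\|g_0\|$ has no zero coordinate, it gives
$$\|g_{(k+1)r}\|\ge\Phi(u)\lambda_n^{-r}\|g_{kr}\|,\qquad \Phi(u)>0.$$
Convergence is only linear, as is known from [16]. Thus [10, Theorem 11] needs a condition on the period, and $r\ge s$ suffices by Theorem 6.

## 5. Conclusions

Under the assumptions of [10], the restarted three-term WYL algorithm with $r\ge n\ge3$ has worst-case order exactly $1+\lfloor r/n\rfloor$ per cycle. With exact or short finite-difference steps, no algorithm in $\mathcal C_{n-2}$ improves on this, and no fixed period gives such an algorithm a worst-case order above $2^{1/n}$ per iteration. The WYL scaling is essential within the family (3): for every $\tau\in(0,1)$, the worst-case order stays below $1+\nu/(1-\tau)$, however long the cycle is.

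Four questions are left open. (i) Estimate (22) determines the exponent, but its logarithmic factor does not exclude a little-$o$ improvement of (13). (ii) Our functions are infinitely differentiable away from the minimizer; we have not constructed an analytic example that serves the whole class. (iii) Theorem 12 does not cover $n=2$ or the null set of matrices that are not $r$-regular. (iv) It also does not cover adaptive restart tests that can fire on locally orthogonal data.
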